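# Inverting the Graph Roughness Functional: A Sharp Threshold for Higher-Order Laplacian Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L_n$ be the Laplacian of the radius-$r$ neighborhood graph on $n$ random points in a bounded Lipschitz domain of $\mathbb R^d$. We assume that the sampling density is bounded above and away from zero, that $r\to0$, and that $nr^d/\log n\to\infty$. For every $s>d/2$ we show that $nL_n^{-s}$ is the continuum Green function plus an explicit diagonal matrix, up to a uniformly vanishing error. Consequently, given finitely many labels that are not all equal, the interpolant minimizing $u^TL_n^su$ has a continuous uniform limit exactly when $nr^{2s}\to0$. This confirms a conjectured threshold. The diagonal matrix also acts as a ridge penalty. For integer $s>d/2$, a $C^{s-1}$ density and a suitable radius, the exact interpolant of $m\le n/2$ noisy labels attains the minimax rate $m^{-2s/(2s+d)}$ over the unit ball of $H_0^s$, at the unlabeled points.

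---

Design points $X=\{x_1,\dots,x_n\}$ are sampled independently from a distribution $P$ with density $p$ on $\mathcal X\subset\mathbb R^d$. Only the first $m$ carry responses,
$$y_i=f(x_i)+\varepsilon_i,\qquad \varepsilon_i\overset{i.i.d.}{\sim}\mathcal N(0,1),\qquad i\le m,$$
with noise independent of the design. Put $K_r(x,z)=r^{-d}K((x-z)/r)$. The graph Laplacian and the degree are
$$L_nu(x)=\frac1{nr^2}\sum_{j=1}^n\big(u(x)-u(x_j)\big)K_r(x,x_j),\qquad D(x)=\frac1{nr^2}\sum_{j=1}^nK_r(x,x_j).$$
For real $s>0$, the order-$s$ roughness functional is $R_{s,n}(u)=\frac1nu^TL_n^su$.

Green [1] bounds $R_{s,n}(f)$ by the squared Sobolev norm of $f$, for integer $s$, when $p\in C^{s-1}$ and
$$r\ge n^{-1/(2(s-1)+d)}.\tag{1}$$
The published version [2] does so for $f\in H_0^s(\mathcal X)$. We study the converse question: how much regularity does a bound on $R_{s,n}$ enforce? The answer determines the behavior of the interpolant
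$$\hat u=\operatorname{argmin}\{R_{s,n}(u):u(x_i)=y_i\text{ for }i\le m\}.\tag{2}$$

For $s=1$ this is harmonic interpolation [3], which degenerates into spikes when $d\ge2$ and $m$ is fixed [4]. Zhou and Belkin [5] proposed taking $s>d/2$, by analogy with the Sobolev embedding theorem. Dunlop, Slepčev, Stuart and Thorpe [6] showed that labels are still forgotten if $nr^{2s}\to\infty$. The conjecture arising from [6, 7] is that they are retained whenever $nr^{2s}\to0$. The best result we know is that of Weihs and Thorpe [7]. It is set on the torus, and requires $s>2d+9$ and $(\log n/n)^{1/(d+4)}\ll r\lesssim n^{-2/(s-1)}$.

For $d\ge2$, the range $nr^{2s}\to0$ is disjoint from (1). The conjecture therefore concerns graphs on which the bound of [1] is unavailable even for smooth functions. We prove it by analyzing the inverse $L_n^{-s}$, whose diagonal contribution can be separated exactly.

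Throughout, $r\le1$ and the following hold.

* The set $\mathcal X$ is bounded, open and connected, with Lipschitz boundary.
* The density is measurable, with $0<p_{\min}\le p\le p_{\max}<\infty$ on $\mathcal X$. We set $p=0$ outside $\mathcal X$.
* The kernel $K\ge0$ is radial, bounded and supported in $B(0,1)$, with $\int K=1$. It is bounded away from zero on $B(0,\theta)$ for some $\theta\in(0,1]$.

Constants $c,C$ depend only on $\mathcal X,p_{\min},p_{\max},K,s$, unless stated otherwise. The limit theorems assume
$$r\to0,\qquad nr^d/\log n\to\infty.\tag{3}$$

## 1 Inverting the Roughness Functional

### 1.1 Discrete and continuum Green functions

Let $P_n$ be the empirical measure of $X$. Subscripts $n$ and $P$ indicate norms and inner products in $L^2(P_n)$ and $L^2(P)$. Kernels of matrices are taken with respect to $P_n$, so $M(x_i,x_j)=nM_{ij}$, and we write $\delta_y=n\mathbf 1_{\{y\}}$.

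Let $0=\lambda_0\le\dots\le\lambda_{n-1}$ be the eigenvalues of $L_n$, with $L^2(P_n)$-orthonormal eigenvectors $v_k$. When the graph is connected, the kernel of the pseudoinverse $L_n^{-s}$ is
$$G_n(x,y)=\sum_{k\ge1}\lambda_k^{-s}v_k(x)v_k(y).$$

Let $\Delta_P$ be the self-adjoint operator on $L^2(P)$ associated with the form $\sigma_K\int|\nabla u|^2p^2\,dx$ on $H^1(\mathcal X)$, where $\sigma_K=\frac12\int z_1^2K(z)\,dz$. The continuum roughness is $R_s(u)=\|\Delta_P^{s/2}u\|_P^2$. We write $G$ for the kernel of the pseudoinverse $\Delta_P^{-s}$ with respect to $P$.

### 1.2 The limit of the discrete Green function

**Theorem 1.** *Assume (3), and define $\tilde G_n$ by*
$$G_n(x_i,x_j)=\frac{n}{D(x_i)^s}\mathbf 1\{i=j\}+\tilde G_n(x_i,x_j).$$
*If $s>d/2$, then $G$ is continuous on $\bar{\mathcal X}^2$, and almost surely*
$$\max_{i,j\le n}\big|\tilde G_n(x_i,x_j)-G(x_i,x_j)\big|\to0.$$
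*If $0<s\le d/2$, then almost surely $\max_{i,j}|\tilde G_n(x_i,x_j)|=o(nr^{2s})$.*

The convergence includes the diagonal and points near the boundary, and it needs no continuity of $p$.

Write $\bar u=\langle u,1\rangle_n$. By Cauchy–Schwarz, the supremum of $(u(x)-\bar u)^2/R_{s,n}(u)$ over nonconstant $u$ is $G_n(x,x)$. Since $D\asymp r^{-2}$ (Lemma 3), Theorem 1 gives the exact order of the Sobolev embedding constant.

**Corollary 1.** *Assume (3) and let $s>0$. Almost surely, for all large $n$,*
$$\sup_{u\text{ nonconstant}}\frac{\|u-\bar u\|_\infty^2}{R_{s,n}(u)}\asymp1+nr^{2s},$$
*with constants independent of $n$.*

To prove Theorem 1, we remove from the heat semigroup the paths of the random walk that never jump. What remains is
$$H_t=e^{-tL_n}-e^{-tD}.$$
Two lemmas control $H_t$. Put $r'=\theta r/8$, and let $\Omega_n$ be the event that
$$c\rho^d\le P_n(B(x,\rho))\le C\rho^d\qquad\text{for all }x\in\mathcal X,\ \rho\in[r',1].$$
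Chernoff's bound, applied on a net at each dyadic scale, gives $\mathbb P(\Omega_n^c)\le Cr^{-d}e^{-cnr^d}$. Fix $c_0>0$ such that $D\ge2c_0r^{-2}$ on $\Omega_n$.

**Lemma 1.** *On $\Omega_n$, for all $x,y\in X$ and $t>0$:*

*(a) $|H_t(x,y)-1|\le C(t+r^2)^{-d/2}e^{-ct}$.*

*(b) $\|L_nH_t(\cdot,y)\|_\infty\le C_t$, where $C_t$ does not depend on $n$ or $r$.*

*(c) $\sum_{\lambda_k\le\lambda}v_k(y)^2\le C\lambda^{d/2}$ whenever $c_0\le\lambda\le c_0r^{-2}$.*

**Lemma 2.** *There is a constant $\gamma\in(0,1)$ such that on $\Omega_n$, for all $u:X\to\mathbb R$ and $x,y\in X$,*
$$|u(x)-u(y)|\le C(|x-y|+r)^\gamma\big(\|u\|_\infty+\|L_nu\|_\infty\big).$$

## 2 Minimizing the Roughness Functional when $m$ is Fixed

When $s>d/2$, Theorem 1 and Mercer's theorem show that functions with $R_s(u)<\infty$ are continuous. Let $u_0$ minimize $R_s(u)$ subject to $u(x_i)=y_i$ for $i\le m$. For $0<\nu<\infty$, let $u_\nu$ be the smoothing spline minimizing
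$$\sum_{i\le m}p(x_i)^s\big(y_i-u(x_i)\big)^2+\nu R_s(u).$$

**Theorem 2.** *Assume (3). Fix $s>0$, $m\ge1$ and the labels $y_1,\dots,y_m$. Almost surely the following hold.*

*(i) If $nr^{2s}\to0$, then $\max_{i\le n}|\hat u(x_i)-u_0(x_i)|\to0$ and $R_{s,n}(\hat u)\to R_s(u_0)$.*

*(ii) If $nr^{2s}\to\nu\in(0,\infty)$, then $\max_{m<i\le n}|\hat u(x_i)-u_\nu(x_i)|\to0$.*

*(iii) If $nr^{2s}\to\infty$, then $\max_{m<i\le n}|\hat u(x_i)-y_*|\to0$, where*
$$y_*=\frac{\sum_{i\le m}p(x_i)^sy_i}{\sum_{i\le m}p(x_i)^s}.$$
*If also $s>d/2$, then uniformly over the unlabeled points,*
$$nr^{2s}\big(\hat u-\langle\hat u,1\rangle_n\big)\to\sum_{i\le m}p(x_i)^s(y_i-y_*)\,G(\cdot,x_i).$$

*In particular, if the labels are not all equal, then $\hat u$ converges uniformly on $X$ to a continuous function if and only if $nr^{2s}\to0$.*

Under (3), cases (i) and (ii) can occur only when $s>d/2$. Part (i) is the conjectured statement. Part (ii) identifies the limit at the threshold.

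The theorem also holds when $x_1,\dots,x_m$ are prescribed distinct Lebesgue points of $p$ in $\mathcal X$. Finitely many fixed points do not affect the concentration bounds in its proof.

## 3 Minimizing the Roughness Functional when $m$ Grows

Theorem 2(ii) suggests that, away from the labeled points, $\hat u$ behaves like a penalized least squares estimator. The corresponding penalty level and effective dimension are
$$\tau=\frac{nr^{2s}}m,\qquad\kappa=\tau^{-d/(2s)}.$$
The next result confirms this with a risk bound. It involves the population operator
$$L_r\phi(x)=\frac1{r^2}\int\big(\phi(x)-\phi(z)\big)K_r(x,z)\,dP(z).$$

**Theorem 3.** *Let $s$ be a positive integer, let $f\in L^2(P)$, and put $M_f^2=\|f\|_P^2+\langle L_r^sf,f\rangle_P$. Suppose that $2\le m\le n/2$, $nr^d\ge\log^2n$ and $1\le\kappa\le cm/\log m$, for a small constant $c$. For every $b\ge1$, with probability at least $1-1/b-C/m$,*
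$$\frac1{n-m}\sum_{i>m}\big(\hat u(x_i)-f(x_i)\big)^2\le Cb\Big(M_f^2\,\tau+\frac\kappa m+\frac{1+M_f^2}{nr^d}\Big).\tag{4}$$

When $\tau$ is large the interpolant degenerates. Compare $\hat u$ with the function that equals $y_i$ at the labeled points and zero elsewhere. Lemma 3(i) then gives, on $\Omega_n$,
$$\|\hat u-\langle\hat u,1\rangle_n\|_n^2\le CR_{s,n}(\hat u)\le\frac C{\tau m}\sum_{i\le m}y_i^2.$$

**Corollary 2.** *Let $s$ be a positive integer, and let $f$ lie in the unit ball of $H^s(\mathcal X)$. If $s\ge2$, suppose also that $f\in H_0^s(\mathcal X)$ and that $p|_{\mathcal X}$ extends to a function in $C_c^{s-1}(\mathbb R^d)$. Let $n\ge2m$, and suppose that one of the following holds:*

* *$2s>d$;*
* *$2s=d$ and $\log n\le m^{1/4}$;*
* *$n/m$ is bounded.*

*Choose $r^{2s}=m^{d/(2s+d)}/n$. For all large $m$, with probability at least $1-1/b-C/m$,*
$$\frac1{n-m}\sum_{i>m}\big(\hat u(x_i)-f(x_i)\big)^2\le Cb\,m^{-2s/(2s+d)}.$$
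*Here $C$ may also depend on the extension of $p$ and, in the third case, on the bound for $n/m$.*

This is the classical minimax rate for $m$ observations, although $\hat u$ fits every noisy label exactly. Condition (1) is not required.

## 4 Proofs

We write $\mathcal E_n(u,v)=\langle u,L_nv\rangle_n$ and $\mathcal E_r(u,v)=\langle u,L_rv\rangle_P$, with a single argument when $u=v$. The energy in a set $B$ is
$$\mathcal E_n(u;B)=\frac1{2n^2r^2}\sum_{x_i,x_j\in B}\big(u(x_i)-u(x_j)\big)^2K_r(x_i,x_j).$$
Lemmas 3–7 and the smoothing map $I$ are given in Section 5, which does not rely on this section.

### 4.1 Proof of Lemma 1

Write $L_n=D-W$. Then $W\delta_y=D(y)a_y$, where $a_y=K_r(\cdot,y)/(r^2D(y))$ is a probability density with respect to $P_n$, bounded by $Cr^{-d}$. The function $w_t=e^{-tL_n}a_y$ has the same two properties. By Duhamel's formula,
$$H_t(\cdot,y)=\int_0^tD(y)e^{-t'D(y)}\,w_{t-t'}\,dt'.\tag{5}$$
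Thus $0\le H_t\le Cr^{-d}$ and $\langle H_t(\cdot,y),1\rangle_n=1-e^{-tD(y)}$. We will also use the elementary bound
$$r^{-q}e^{-ct/r^2}\le C_q(t+r^2)^{-q/2}e^{-ct/2},\qquad q\ge0.\tag{6}$$

**Part (a).** Let $\varphi(t)=\|w_t\|_n^2\le Cr^{-d}$, so that $\varphi'=-2\mathcal E_n(w_t)$. Let $C_1$ be a large constant. As long as $\varphi\ge C_1$, Lemma 3(iii) applies with $\rho^d=C_1/\varphi$ and gives $\varphi'\le-c\varphi^{1+2/d}$. Hence $\varphi(t)\le C(t+r^2)^{-d/2}+C_1$. Using $\lambda_1\ge c$ for $t\ge1$, we obtain
$$\|w_t-1\|_n\le C(t+r^2)^{-d/4}e^{-ct}\qquad\text{for all }t\ge0.$$
Splitting (5) at $t'=t/2$ and using (6),
$$\|H_t(\cdot,y)-1\|_n\le C(t+r^2)^{-d/4}e^{-ct}.\tag{7}$$
The matrix $H_t$ is symmetric, and $H_{2t}=H_t^2+e^{-tD}H_t+H_te^{-tD}$. Therefore
$$H_{2t}(x,y)-1=\big\langle H_t(\cdot,x)-1,\,H_t(\cdot,y)-1\big\rangle_n+O\big(r^{-d}e^{-ct/r^2}\big).$$
Now (6) and (7) give (a).

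**Part (b).** We always have $\|L_nw_t\|_\infty\le Cr^{-2-d}$. The spectral theorem gives $\|L_nw_{t/2}\|_n\le Ct^{-1}\|w_{t/4}\|_n$. Write
$$L_nw_t=(H_{t/2}+e^{-tD/2})L_nw_{t/2}.$$
By (6) and (7), $\|L_nw_t\|_\infty\le C_t$. This norm is nonincreasing in $t$. Apply $L_n$ to (5), split at $t/2$, and use (6) once more.

**Part (c).** We have $\langle H_t(\cdot,y),v_k\rangle_n=(e^{-t\lambda_k}-e^{-tD(y)})v_k(y)$. For $t=1/\lambda$ and $\lambda_k\le\lambda\le D(y)/2$, the factor in parentheses is at least $e^{-1}-e^{-2}$. Bessel's inequality and (7) give the claim. ∎

### 4.2 Proof of Lemma 2

We adapt the arguments of De Giorgi and Moser, stopping the iteration at scale $r$. Fix $x\in X$ and put $B_\rho=X\cap B(x,\rho)$.

**Step 1: From small measure to a pointwise bound.** We claim that the following holds for a small constant $\epsilon_0$. Let $\epsilon_0^{-1/d}r\le\rho\le1$. Suppose that $v\le1$ and $L_nv=0$ on $B_{2\rho}$, and that $P_n(B_{2\rho}\cap\{v>0\})\le\epsilon_0\rho^d$. Then $v\le1/2$ on $B_\rho$.

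Define
$$k_j=\frac{1-2^{-j}}4,\quad\rho_j=\frac{3+2^{-j}}2\rho,\quad\mu_j=P_n\big(B_{\rho_j}\cap\{v>k_j\}\big),\quad\beta_j=\epsilon_0(4^{-j}\rho)^d.$$
Suppose that $\mu_j\le\beta_j$ and $\beta_j\ge r^d$, as is true for $j=0$. For small $\epsilon_0$, the second inequality gives $r\le(\rho_j-\rho_{j+1})/4$.

Take a cutoff $\zeta$ that equals one on $B_{\rho_{j+1}}$, vanishes outside $B_{(\rho_j+\rho_{j+1})/2}$, and has Lipschitz constant at most $C2^j/\rho$. The function $w=(v-k_j)_+$ satisfies $L_nw\le0$ on the support of $\zeta$. Expanding the square,
$$\mathcal E_n(\zeta w)=\langle L_nw,\zeta^2w\rangle_n+\frac1{2n^2r^2}\sum_{y,z\in X}w(y)w(z)\big(\zeta(y)-\zeta(z)\big)^2K_r(y,z)\le C4^j\rho^{-2}\mu_j.$$
The support of $\zeta w$ has measure at most $\beta_j$, so Lemma 3(iii) yields
$$(k_{j+1}-k_j)^2\mu_{j+1}\le\|\zeta w\|_n^2\le C\beta_j^{2/d}4^j\rho^{-2}\beta_j.$$
Thus $\mu_{j+1}\le C\epsilon_0^{2/d}\beta_j$, which is at most $\beta_{j+1}$ for small $\epsilon_0$.

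Let $J$ be the last index with $\beta_J\ge r^d$. By induction, $\mu_{J+1}\le C\epsilon_0^{2/d}r^d$. For $y\in B_\rho$, the value $v(y)$ is a weighted average over vertices in $B_{\rho_{J+1}}$, with weights at most $C/(nr^d)$. Hence $v(y)\le1/4+Cr^{-d}\mu_{J+1}\le1/2$.

**Step 2: Oscillation of harmonic functions.** Let $A$ be the constant in Lemma 3(ii), and keep $\rho$ as above. Suppose that $L_nu=0$ and $0\le u\le1$ on $B_{4A\rho}$. Replacing $u$ by $1-u$ if necessary, we may assume $u\ge1/2$ on at least half of $B_{2\rho}$.

Let $U=u+\epsilon$ with $\epsilon>0$. Take a cutoff $\zeta$ that equals one on $B_{2A\rho}$, vanishes outside $B_{3A\rho}$, and has Lipschitz constant at most $C/\rho$. With $t=U(y)/U(z)$,
$$\big(U(y)-U(z)\big)\Big(\frac{\zeta(z)^2}{U(z)}-\frac{\zeta(y)^2}{U(y)}\Big)=\Big(\zeta(z)\sqrt t-\frac{\zeta(y)}{\sqrt t}\Big)^2-\big(\zeta(y)-\zeta(z)\big)^2.$$
The left side sums to zero against $K_r$, by harmonicity. Since $(\sqrt t-1/\sqrt t)^2\ge\log^2t$,
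$$\mathcal E_n(\log U;B_{2A\rho})\le\mathcal E_n(\zeta)\le C\rho^{d-2}.$$
By Lemma 3(ii), there is $\ell\in\mathbb R$ with $\int_{B_{2\rho}}(\log U-\ell)^2dP_n\le C\rho^d$. Since $U\ge1/2$ on half of the ball, $\ell\ge-C$.

For a sufficiently small constant $\epsilon$, Chebyshev's inequality now gives $P_n(B_{2\rho}\cap\{u<\epsilon\})\le\epsilon_0\rho^d$. Step 1, applied to $1-u/\epsilon$, shows that $u\ge\epsilon/2$ on $B_\rho$. So the oscillation of a harmonic function contracts by a factor $1-\epsilon/2$ from $B_{4A\rho}$ to $B_\rho$.

**Step 3: General functions.** Put $B=B_{4A\rho}$, with $Cr\le\rho\le c$. By Lemma 1(a), for $t=C_1\rho^2$ with $C_1$ large and $c$ small,
$$e^{-tL_n}\mathbf 1_B\le e^{-2c_0t/r^2}+C(1+t^{-d/2})\rho^d\le\tfrac12.$$
By the Markov property, the walk generated by $-L_n$ leaves $B$ in expected time at most $2t$. Hence the solution of $L_nw=L_nu$ on $B$, with $w=0$ off $B$, satisfies $\|w\|_\infty\le C\rho^2\|L_nu\|_\infty$. Applying Step 2 to $u-w$,
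$$\operatorname{osc}_{B_\rho}u\le(1-\epsilon/2)\operatorname{osc}_{B_{4A\rho}}u+C\rho^2\|L_nu\|_\infty.$$
Iterating from scale $c$ down to scale $C(|x-y|+r)$ proves the lemma. ∎

### 4.3 Proof of Theorem 1

Fix a countable set $\mathcal D\subset C_c^\infty(\mathbb R^d)$ whose restrictions are dense in $H^1(\mathcal X)$. Almost surely, $\Omega_n$ holds for all large $n$, $P_n\to P$ weakly, and the limits in Lemma 4 hold for every $\phi\in\mathcal D$. Fix such a realization.

Say that $u_n\to u$ *uniformly* if $u\in C(\bar{\mathcal X})$ and $\max_i|u_n(x_i)-u(x_i)|\to0$. A bounded sequence with $|u_n(x)-u_n(y)|\le C(|x-y|+r)^\gamma$ has a uniformly convergent subsequence. To see this, apply Arzelà–Ascoli to $x\mapsto\min_i\{u_n(x_i)+C|x-x_i|^\gamma\}$, which is within $Cr^\gamma$ of $u_n$ on $X$.

**Step 1: Resolvents.** Let $g\in C(\bar{\mathcal X})$ and $u_n=(1+L_n)^{-1}g$. By the maximum principle, $\|u_n\|_\infty$, $\|L_nu_n\|_\infty$ and $\mathcal E_n(u_n)$ are bounded. By Lemma 2, every subsequence has a further subsequence along which $u_n\to u$ uniformly. Then $Iu_n\to u$ uniformly and, by Lemma 3(iv), weakly in $H^1(\mathcal X)$.

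For $\phi\in\mathcal D$, Lemmas 3(iv) and 4 give $\mathcal E_n(u_n,\phi)-\mathcal E_r(Iu_n,\phi)\to0$. Let $U_n$ be the image of $Iu_n$ under a bounded linear extension operator into $H^1(\mathbb R^d)$. Then
$$\mathcal E_r(Iu_n,\phi)=\frac12\iint\frac{U_n(x+rz)-U_n(x)}r\cdot\frac{\phi(x+rz)-\phi(x)}r\,p(x)p(x+rz)K(z)\,dx\,dz.$$
The first quotient is bounded in $L^2(\mathcal X\times B(0,1))$. Moving the difference onto a test function shows that it converges weakly to $z\cdot\nabla u(x)$. The product of the other factors converges strongly to $(z\cdot\nabla\phi(x))\,p(x)^2K(z)$, because translations are continuous in $L^2$.

On the other hand, $\mathcal E_n(u_n,\phi)=\langle g-u_n,\phi\rangle_n$. Passing to the limit,
$$\sigma_K\int\nabla u\cdot\nabla\phi\;p^2\,dx=\langle g-u,\phi\rangle_P.$$
Thus $u=(1+\Delta_P)^{-1}g$, and the whole sequence converges uniformly.

**Step 2: Heat kernels.** The map $(1+L_n)^{-1}$ is a contraction in the supremum norm, so Step 1 extends to its powers. The function $e^{-t\lambda}$ is a uniform limit on $[0,\infty)$ of polynomials in $(1+\lambda)^{-1}$, and $e^{-tD}\to0$. Therefore, for continuous $g,g'$ and each $t>0$,
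$$\langle g',H_tg\rangle_n\to\langle g',e^{-t\Delta_P}g\rangle_P.$$
By Lemmas 1 and 2 and symmetry, $H_t$ is bounded and has modulus $C_t(|\cdot|+r)^\gamma$ in each variable. The last display identifies every subsequential uniform limit as the kernel $h_t$ of $e^{-t\Delta_P}$. Hence $h_t$ is continuous, $H_t\to h_t$ uniformly, and $|h_t-1|\le Ct^{-d/2}e^{-ct}$.

**Step 3: Integration in time.** Apply $\lambda^{-s}=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-t\lambda}dt$ to both $L_n$ and $D$. This gives the exact identity
$$\tilde G_n(x,y)=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}\big(H_t(x,y)-1\big)\,dt.\tag{8}$$
If $s>d/2$, the integrand is dominated by the integrable function $Ct^{s-1-d/2}e^{-ct}$. The same integral with $h_t$ is therefore continuous and equals $G$. Dominated convergence gives $\tilde G_n\to G$ uniformly.

If $s\le d/2$, Lemma 1(a) bounds (8) by $Cr^{2s-d}\log n$. By (3), this is $o(nr^{2s})$. ∎

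### 4.4 Proof of Theorem 2

**Reduction to a linear system.** On $\Omega_n$ the graph is connected, so (2) has a unique solution. The first-order condition is $L_n^s\hat u=\sum_{i\le m}\alpha_i\delta_{x_i}$. Consequently,
$$\hat u=\bar u+\sum_{i\le m}\alpha_iG_n(\cdot,x_i),\qquad\sum_{i\le m}\alpha_i=0,\qquad R_{s,n}(\hat u)=\alpha^Ty,\tag{9}$$
where $\bar u=\langle\hat u,1\rangle_n$. At unlabeled points, $G_n$ may be replaced by $\tilde G_n$ in (9).

Let $\tilde{\mathbf G}_n$ and $\mathbf G$ be the restrictions of $\tilde G_n$ and $G$ to the labeled points. The constraints read
$$(\tilde{\mathbf G}_n+\mathbf N_n)\alpha+\bar u\mathbf 1=y,\qquad\mathbf 1^T\alpha=0,\qquad\mathbf N_n=\operatorname{diag}\big(nD(x_i)^{-s}\big).\tag{10}$$
Almost surely the labeled points are distinct Lebesgue points of $p$, and Bernstein's inequality gives $r^2D(x_i)\to p(x_i)$. Thus $\mathbf N_n=nr^{2s}(\mathbf N+o(1))$, where $\mathbf N=\operatorname{diag}(p(x_i)^{-s})$.

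For $s>d/2$, $G$ is the reproducing kernel of $R_s$ on mean-zero functions. Hence $u_\nu$, for $0\le\nu<\infty$, has the form (9) with $G$ in place of $G_n$. Its coefficients solve (10) with the matrix $\mathbf G+\nu\mathbf N$.

**The limiting system is nonsingular.** It suffices to show that $\mathbf 1^T\alpha=0$ and $\alpha^T\mathbf G\alpha=0$ imply $\alpha=0$. By the semigroup property,
$$\alpha^T\mathbf G\alpha=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}\Big\|\sum_i\alpha_ih_{t/2}(x_i,\cdot)\Big\|_P^2\,dt.$$
So $\sum_i\alpha_ih_t(x_i,\cdot)=0$ for almost every $t$.

Fix $j$. Take a continuous $g$ with values in $[0,1]$ that equals one near $x_j$ and zero near the other labeled points. Define
$$g_\lambda(x)=\int_0^\infty\lambda e^{-\lambda t}\langle h_t(x,\cdot),g\rangle_P\,dt.$$
This function is continuous, takes values in $[0,1]$, and satisfies $\sum_i\alpha_ig_\lambda(x_i)=0$. It solves $\Delta_Pg_\lambda=\lambda(g-g_\lambda)$, and it tends to $g$ in $L^2$ as $\lambda\to\infty$.

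On a small ball $B$ around each labeled point $x_i$, the function $w=|g_\lambda-g|$ therefore satisfies $-\operatorname{div}(p^2\nabla w)\le0$ weakly. The local maximum principle for uniformly elliptic operators with measurable coefficients [21, Theorem 8.17] gives $w(x_i)\le C_B\|w\|_{L^2(B)}\to0$. Thus $\alpha_j=\sum_i\alpha_ig(x_i)=0$.

**Passing to the limit.** Suppose $nr^{2s}\to\nu<\infty$. By Theorem 1, the system (10) converges to the nonsingular limiting system, so its solution converges. Now (9) and Theorem 1 give (i) and (ii).

Suppose $nr^{2s}\to\infty$, and put $\beta=nr^{2s}\alpha$. For every $s>0$, $\tilde G_n/(nr^{2s})\to0$ uniformly. The limiting system is $\mathbf N\beta+\bar u\mathbf 1=y$, $\mathbf 1^T\beta=0$. Its unique solution is $\bar u=y_*$, $\beta_i=p(x_i)^s(y_i-y_*)$. This proves (iii).

Finally, if $nr^{2s}\not\to0$, then (ii) or (iii) applies along a subsequence. The limit in either case matches the labels only if they are all equal. In case (ii) this follows from $y_i-u_\nu(x_i)=\nu p(x_i)^{-s}\alpha_i$. ∎

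### 4.5 Proof of Theorem 3

Work on $\Omega_n$, which fails with probability at most $C/n$. Given the unordered design, the labeled set $S$ is a uniformly random subset of size $m$. Write $\|w\|_S^2=m^{-1}\sum_{x\in S}w(x)^2$.

Put $\Lambda=c_0\tau^{-1/s}$, and let $J\ge0$ be the largest integer with $2^{Js}\le n/m$. Then $c_0r^{-2}/2<2^J\Lambda\le c_0r^{-2}$. For $0\le j\le J$, let $V_j$ be the span of the $v_k$ with $\lambda_k\le2^j\Lambda$. By Lemma 1(c), these eigenvectors satisfy
$$\sum v_k(x)^2\le q_j:=C\kappa2^{jd/2}.$$
We will use the identity
$$\frac\kappa m\Big(\frac nm\Big)^{d/(2s)-1}=\frac1{nr^d}.\tag{11}$$

**Step 1: A sampling inequality.** Let $\ell_j=e^2+(q_j/m)\log(2^jmq_j)$. By Lemma 7 and $\kappa\le cm/\log m$, there is an event $\Omega_S$ of conditional probability at least $1-C/m$ on which
$$\|w\|_n^2\le2\|w\|_S^2\ \text{ on }V_0,\qquad\|w\|_S^2\le\ell_j\|w\|_n^2\ \text{ on }V_j,\quad1\le j\le J.$$
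Moreover,
$$\sum_{j=1}^J2^{-js}\ell_j\le C+C\sum_{j=1}^J\frac\kappa m2^{j(d/2-s)}(j+\log m)\le C.$$
For $2s>d$, the last inequality follows from $\kappa\log m\le cm$. For $2s\le d$, there are $O(\log n)$ terms, and by (11) each is $O(\log n/(nr^d))$.

Decompose $w\perp V_0$ as $\sum_{j=1}^Jw_j+w_\infty$, with $w_j\in V_j\ominus V_{j-1}$ and $w_\infty\perp V_J$. Then
$$\|w_j\|_S^2\le C\tau2^{-js}\ell_jR_{s,n}(w_j),\qquad\|w_\infty\|_S^2\le\frac nm\|w_\infty\|_n^2\le C\tau R_{s,n}(w_\infty).$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|w\|_S^2\le C\tau R_{s,n}(w)\qquad\text{for all }w\perp V_0.\tag{12}$$
The same bound holds for $\|w\|_n^2$. Splitting an arbitrary $w$ along $V_0$ now gives
$$\|w\|_n^2\le C\|w\|_S^2+C\tau R_{s,n}(w)\qquad\text{for all }w.\tag{13}$$

By linearity, $\hat u=u^f+u^\varepsilon$, the sum of the interpolants of the signal and of the noise.

**Step 2: The signal.** Let $g$ be the projection of $f|_X$ onto $V_0$. The function $g+(f-g)\mathbf 1_S$ agrees with $f$ on $S$, and $\lambda_{n-1}\le Cr^{-2}$. Hence
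$$R_{s,n}(u^f)\le2R_{s,n}(g)+C\tau^{-1}\|f-g\|_S^2.$$
Apply (13) to $u^f-g$ and average over $S$. With $T_n=\Lambda(\Lambda+L_n)^{-1}$,
$$\mathbb E_S\big[\mathbf 1_{\Omega_S}\|u^f-f\|_n^2\big]\le C\|f-g\|_n^2+C\tau R_{s,n}(g)\le C\|(1-T_n)^{s/2}f\|_n^2.$$
If $s=1$, this is at most $C\tau\mathcal E_n(f)$, whose expectation is at most $C\tau M_f^2$.

If $s\ge2$, then $(1-t)^{s/2}=\sum_kc_kt^k$ on $[0,1]$, with $\sum_kk|c_k|<\infty$. Let $T_r=\Lambda(\Lambda+L_r)^{-1}$. Both resolvents are contractions, and
$$T_n^kf-T_r^kf=\sum_{j<k}T_n^{k-1-j}(T_n-T_r)T_r^jf.$$
Lemma 5 therefore gives
$$\mathbb E\big[\mathbf 1_{\Omega_n}\|(1-T_n)^{s/2}f\|_n^2\big]\le2\|(1-T_r)^{s/2}f\|_P^2+\frac{C\|f\|_P^2}{nr^d}\le CM_f^2\Big(\tau+\frac1{nr^d}\Big).$$

**Step 3: The high frequencies of $G_n$.** Put
$$G^>(x,y)=\sum_{\lambda_k>\Lambda}\lambda_k^{-s}v_k(x)v_k(y),\qquad\vartheta=\frac\kappa m+\frac1{nr^d}.$$
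We have $R_{s,n}(G^>(\cdot,x))=G^>(x,x)$. Applying (12) to this function shows that on $\Omega_S$,
$$0\le G^>(x,x)\le Cm\tau\qquad\text{for }x\in S.\tag{14}$$
For the other entries, subtract $D(y)^{-s}\delta_y$ and use Parseval's identity:
$$\frac1n\sum_{x\ne y}G^>(x,y)^2\le\sum_k\big(\lambda_k^{-s}\mathbf 1\{\lambda_k>\Lambda\}-D(y)^{-s}\big)^2v_k(y)^2.$$
The terms with $\lambda_k\le2^J\Lambda$ contribute at most $C\tau^2\sum_{j=0}^J2^{-2js}q_j$. This is at most $Cm\tau^2\vartheta$, since (11) gives $2^{-js}q_j\le Cm\vartheta$.

For the remaining terms, $|\lambda_k^{-s}-D(y)^{-s}|\le Cr^{2s+2}|\lambda_k-D(y)|$. They contribute at most
$$Cr^{4s+4}\|W\delta_y\|_n^2\le Cr^{4s-d}\le Cm\tau^2\vartheta.$$
Thus
$$\frac1n\sum_{x\ne y}G^>(x,y)^2\le Cm\tau^2\vartheta\qquad\text{for all }y\in X.\tag{15}$$

**Step 4: The noise.** Represent $u^\varepsilon$ as in (9), with $\alpha=\mathbf M\varepsilon$ for a matrix $\mathbf M$ determined by the design. Since $\lambda_{n-1}\le Cr^{-2}$,
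$$\alpha^T\varepsilon=\sum_{i,j\le m}\alpha_i\alpha_jG_n(x_i,x_j)\ge cnr^{2s}|\alpha|^2.$$
Therefore $\|\mathbf M\|_{\rm op}\le C/(m\tau)$. Define
$$z(x)=\sum_{i\le m,\ x_i\ne x}\alpha_iG^>(x,x_i).$$
Then $\mathbb E_\varepsilon z(x)^2\le C(m\tau)^{-2}\sum_{y\in S\setminus\{x\}}G^>(x,y)^2$. Two distinct vertices both belong to $S$ with probability at most $(m/n)^2$. So (15) gives
$$\mathbb E_{S,\varepsilon}\big[\|z\|_n^2+\|z\|_S^2\big]\le C\vartheta.$$

Let $w_0$ be the projection of $u^\varepsilon$ onto $V_0$. At unlabeled points, $u^\varepsilon=w_0+z$. On $S$,
$$w_0=\big(\mathrm{Id}-\operatorname{diag}(G^>(x_i,x_i))\,\mathbf M\big)\varepsilon-z.$$
By (14), the matrix acting on $\varepsilon$ has bounded operator norm on $\Omega_S$. Project this identity orthogonally onto $V_0|_S$, which has dimension at most $q_0$. On $\Omega_S$ we obtain
$$\mathbb E_\varepsilon\|w_0\|_n^2\le2\mathbb E_\varepsilon\|w_0\|_S^2\le\frac{C\kappa}m+C\,\mathbb E_\varepsilon\|z\|_S^2.$$
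Hence $\mathbb E\big[\mathbf 1_{\Omega_n\cap\Omega_S}\,n^{-1}\sum_{i>m}u^\varepsilon(x_i)^2\big]\le C\vartheta$. Combining this with Step 2 and Markov's inequality proves (4). ∎

### 4.6 Proof of Corollary 2

Lemma 6 gives $M_f\le C$. The choice of $r$ makes $\tau=\kappa/m=m^{-2s/(2s+d)}$. By (11),
$$nr^d=\tau^{-1}(n/m)^{1-d/(2s)}.$$
In each of the three cases this is at least $c/\tau$, and it is at least $\log^2n$ for large $m$. Apply Theorem 3. ∎

## 5 Auxiliary Results

Choose a maximal $r'$-separated set $\{z_a\}\subset\mathcal X$. Let $\chi_a\ge0$ be a partition of unity on $\mathcal X$, with $\chi_a$ supported in $B(z_a,2r')$ and $|\nabla\chi_a|\le C/r$. For $u:X\to\mathbb R$, let $u_a$ be its mean over $X_a=X\cap B(z_a,2r')$, and put
$$Iu=\sum_au_a\chi_a.$$
Write $a\sim a'$ when $|z_a-z_{a'}|\le2r$.

**Lemma 3.** *There is a constant $A\ge1$ such that the following hold on $\Omega_n$, for all $u$.*

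*(i) $D\asymp r^{-2}$, $\lambda_1\ge c$ and $\lambda_{n-1}\le Cr^{-2}$.*

*(ii) For $x\in\mathcal X$ and $\rho\ge r$,*
$$\inf_\ell\int_{B(x,\rho)}(u-\ell)^2dP_n\le C\rho^2\mathcal E_n\big(u;B(x,A\rho)\big).$$

*(iii) For $r\le\rho\le1$,*
$$\|u\|_n^2\le C\rho^2\mathcal E_n(u)+C\rho^{-d}\|u\|_{L^1(P_n)}^2.$$
*In particular, if $P_n(u\ne0)\le\beta$ with $r^d\le\beta\le c$, then $\|u\|_n^2\le C\beta^{2/d}\mathcal E_n(u)$.*

*(iv) We have*
$$r^{-2}\|u-Iu\|_n^2+\int_{\mathcal X}|\nabla Iu|^2+r^{d-2}\sum_{a\sim a'}(u_a-u_{a'})^2\le C\mathcal E_n(u).$$

*Proof.* The bounds on $D$ follow from the definition of $\Omega_n$, and $\lambda_{n-1}\le2\max D$.

If $|z_a-z_{a'}|\le4r'$, then $K_r\ge cr^{-d}$ on $X_a\times X_{a'}$. Put $e_a=\mathcal E_n(u;B(z_a,6r'))$. Jensen's inequality gives
$$\int_{X_a}(u-u_{a'})^2dP_n+r^d(u_a-u_{a'})^2\le Cr^2e_a.$$
It follows that $|Iu-u_a|^2+r^2|\nabla Iu|^2\le Cr^{2-d}e_a$ on $B(z_a,2r')\cap\mathcal X$. Summing over $a$ bounds the first two terms in (iv).

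Summing only over the balls $B(z_a,r')$ that meet $B(x,\rho)$ gives
$$\int_{B(x,\rho)\cap\mathcal X}|\nabla Iu|^2\le C\mathcal E_n\big(u;B(x,\rho+r)\big),$$
$$\int_{B(x,\rho)}(u-\ell)^2dP_n\le C\int_{B(x,\rho+r)\cap\mathcal X}(Iu-\ell)^2+Cr^2\mathcal E_n\big(u;B(x,\rho+r)\big).$$
A bounded connected Lipschitz domain satisfies the weak Poincaré inequality
$$\inf_\ell\int_{B(x,\rho)\cap\mathcal X}(F-\ell)^2\le C\rho^2\int_{B(x,C\rho)\cap\mathcal X}|\nabla F|^2.$$
For small $\rho$ this follows by flattening the boundary, and otherwise from the global Poincaré inequality. Taking $F=Iu$ proves (ii).

Applying (ii) with $\rho=3r$ bounds the last term in (iv). Applying it with $\rho$ a large constant gives $\lambda_1\ge c$.

For (iii), cover $\mathcal X$ by balls $B$ of radius $\rho$ with $\rho$-separated centers. Let $AB$ be the concentric dilate. On each ball, (ii) gives
$$\int_Bu^2dP_n\le C\rho^2\mathcal E_n(u;AB)+C\rho^{-d}\Big(\int_B|u|\,dP_n\Big)^2.$$
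Sum these bounds using bounded overlap. For the last assertion of (iii), use $\|u\|_{L^1(P_n)}^2\le\beta\|u\|_n^2$ and take $\rho^d$ to be a large multiple of $\beta$. ∎

**Lemma 4.** *Let $nr^d\ge1$ and $\phi\in L^2(P)$. There is a random variable $\Xi(\phi)$ with $\mathbb E\,\Xi(\phi)^2\le C\mathcal E_r(\phi)/(nr^d)$ such that on $\Omega_n$, for all $u$,*
$$\big|\mathcal E_n(u,\phi)-\mathcal E_r(Iu,\phi)-\langle u-Iu,L_r\phi\rangle_n\big|\le C\,\Xi(\phi)\,\mathcal E_n(u)^{1/2}.$$
*If $\phi\in C_c^\infty(\mathbb R^d)$ and (3) holds, then $\Xi(\phi)\to0$ and $r\|L_r\phi\|_n\to0$ almost surely.*

*Proof.* Define
$$F(x,z)=K_r(x,z)\frac{\phi(x)-\phi(z)}r,\qquad F_{aa'}(x,z)=\chi_a(x)\chi_{a'}(z)F(x,z).$$
Put $Z_{aa'}=\iint F_{aa'}\,d(P_n^{\otimes2}-P^{\otimes2})$. The expression to be bounded equals
$$\langle u-Iu,\,L_n\phi-L_r\phi\rangle_n+\frac12\sum_{a\sim a'}\frac{u_a-u_{a'}}rZ_{aa'}.$$
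By Lemma 3(iv), we may take
$$\Xi(\phi)^2=r^2\|L_n\phi-L_r\phi\|_n^2+r^{-d}\sum_{a\sim a'}Z_{aa'}^2.$$

In $L^2(P^{\otimes2})$ we have $\sum\|F_{aa'}\|^2\le\|F\|^2\le Cr^{-d}\mathcal E_r(\phi)$. Conditioning on one design point shows that the first term of $\Xi^2$ has mean at most $C\|F\|^2/n$.

The kernel $F_{aa'}$ vanishes on the diagonal. By Cauchy–Schwarz, each of its one-variable marginals has squared norm at most $Cr^d\|F_{aa'}\|^2$. The variance formula for U-statistics therefore gives
$$\mathbb EZ_{aa'}^2\le C\Big(\frac{r^d}n+\frac1{n^2}\Big)\|F_{aa'}\|^2.$$
Summing proves the moment bound.

Now let $\phi$ be smooth, so that $|F|\le Cr^{-d}\mathbf 1\{|x-z|\le r\}$. Put $\eta=(\log n/(nr^d))^{1/2}$. By Bernstein's inequality and a union bound, with probability at least $1-Cn^{-2}$, for all $i,a,a'$,
$$\Big|\int F(x_i,\cdot)\,d(P_n-P)\Big|+\Big|\int\chi_{a'}F(x_i,\cdot)\,d(P_n-P)\Big|\le C\eta,$$
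$$\Big|\iint F_{aa'}(x,z)\,dP(z)\,d(P_n-P)(x)\Big|\le C\eta r^d.$$
On $\Omega_n$ these bounds imply $|Z_{aa'}|\le C\eta r^d$ and $\Xi(\phi)\le C\eta$. Borel–Cantelli gives $\Xi(\phi)\to0$.

Finally,
$$rL_r\phi(x)=-\int\big(z\cdot\nabla\phi(x)\big)K(z)p(x+rz)\,dz+O(r).$$
This function is uniformly bounded. It tends to zero in $L^2(P)$, because $\int zK=0$ and translations are continuous in $L^2$. Hoeffding's inequality and Borel–Cantelli transfer the limit to $\|\cdot\|_n$. ∎

**Lemma 5.** *Let $nr^d\ge1$ and $\Lambda>0$. Put $T_n=\Lambda(\Lambda+L_n)^{-1}$ and $T_r=\Lambda(\Lambda+L_r)^{-1}$. For every $g\in L^2(P)$,*
$$\mathbb E\big[\mathbf 1_{\Omega_n}\|T_ng-T_rg\|_n^2\big]\le\frac{C\|g\|_P^2}{nr^d}.$$

*Proof.* Let $\phi=T_rg$ and $e=\phi-T_ng$. Then $(\Lambda+L_n)e=L_n\phi-L_r\phi$ on $X$. Define
$$\Theta^2=r^{-d}\sum_a\Big(\int\chi_aL_r\phi\;d(P_n-P)\Big)^2,$$
so that $\mathbb E\Theta^2\le\|L_r\phi\|_P^2/(nr^d)$. The local means of $e$ satisfy $r^d\sum_ae_a^2\le C\|e\|_n^2$ on $\Omega_n$. Hence
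$$\big|\langle Ie,L_r\phi\rangle_n-\mathcal E_r(Ie,\phi)\big|\le C\Theta\|e\|_n.$$
Testing the equation against $e$ and using Lemma 4,
$$\Lambda\|e\|_n^2+\mathcal E_n(e)\le C\,\Xi(\phi)\mathcal E_n(e)^{1/2}+C\Theta\|e\|_n.$$
Thus $\|e\|_n^2\le C\Xi(\phi)^2/\Lambda+C\Theta^2/\Lambda^2$. The spectral theorem gives $\mathcal E_r(\phi)\le\Lambda\|g\|_P^2$ and $\|L_r\phi\|_P\le\Lambda\|g\|_P$, and the claim follows. ∎

The next lemma is the population part of the bound in [1, 2]. We include a proof under our assumptions.

**Lemma 6.** *Under the smoothness assumptions of Corollary 2, $\langle L_r^sf,f\rangle_P\le C\|f\|_{H^s}^2$.*

*Proof.* We have $\mathcal E_r(\phi)\le C\|\nabla\phi\|_{L^2(\mathbb R^d)}^2$ for $\phi\in H^1(\mathbb R^d)$. Together with Sobolev extension, this settles $s=1$.

For $s\ge2$, extend $f$ by zero. Let $\tilde p$ be the extension of $p|_{\mathcal X}$, and let $\tilde L$ be the analogue of $L_r$ on $\mathbb R^d$ with weight $\tilde p$. Write $x_\pm=x\pm rz$. By symmetry of $K$,
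$$2r^2\tilde L\phi(x)=\int\Big\{\big[2\phi(x)-\phi(x_+)-\phi(x_-)\big]\tilde p(x_+)+\big[\phi(x)-\phi(x_-)\big]\big[\tilde p(x_-)-\tilde p(x_+)\big]\Big\}K(z)\,dz.$$
Hence $\|\tilde L\phi\|_{H^k}\le C\|\phi\|_{H^{k+2}}$ for $0\le k\le s-2$. With $q=\lfloor s/2\rfloor$, this gives $\|\tilde L^qf\|_{H^{s-2q}}\le C\|f\|_{H^s}$.

On $\mathcal X$, the difference $e=L_r^qf-\tilde L^qf$ vanishes farther than $qr$ from the boundary. It therefore depends only on the values of $f$ within $2qr$ of the boundary. Hardy's inequality [22, Theorem 1.4.4.4] states that $\|f/\operatorname{dist}(\cdot,\partial\mathcal X)^s\|_{L^2}\le C\|f\|_{H^s}$ on $H_0^s(\mathcal X)$. Consequently $\|e\|_P\le Cr^{s-2q}\|f\|_{H^s}$.

For even $s$, the quantity to be bounded is $\|L_r^qf\|_P^2$, and we are done. For odd $s$ it is
$$\mathcal E_r(L_r^qf)\le2\mathcal E_r(\tilde L^qf)+Cr^{-2}\|e\|_P^2\le C\|f\|_{H^s}^2.\qquad∎$$

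The last lemma is the matrix Chernoff bound for sampling without replacement [23, Theorem 2.2], specialized to rank-one matrices.

**Lemma 7.** *Let $V\subset L^2(P_n)$ have an orthonormal basis whose squares sum to at most $q$ at every vertex. Let $S$ be a uniformly random subset of size $m$.*

* *With probability at least $1-qe^{-m/(8q)}$, $\|w\|_S^2\ge\frac12\|w\|_n^2$ for all $w\in V$.*
* *For $\ell\ge e^2$, with probability at least $1-qe^{-\ell m/q}$, $\|w\|_S^2\le\ell\|w\|_n^2$ for all $w\in V$.*

## 6 Earlier Work

**The threshold.** Degeneracy for $nr^{2s}\to\infty$ was known [6, 7]. Theorem 2 adds well-posedness in the full conjectured range, the critical limit, and the uniform and rescaled limits in the degenerate case. Slepčev and Thorpe [8] found the analogous threshold for first-order $p$-Dirichlet energies, which includes the case $s=d=1$.

For $s=1$, the diagonal term in Theorem 1 is the degree effect that von Luxburg, Radl and Hein [9] found in commute times. The rescaled limit in Theorem 2(iii) is a higher-order form of Poisson learning [10]. Mercer and van Gennip [11] prove Sobolev inequalities for first-order energies on geometric graphs.

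**Many labels.** For $s=1$ and noiseless labels, Calder, Slepčev and Thorpe [12] located the transition at $m/n\approx r^2$. Higher-order projection and penalized estimators with fully labeled data are analyzed in [2, 13].

Rate-optimal interpolation is known for singular kernel smoothers [14], and for kernels designed as a smooth part plus a narrow spike [15]. Theorem 1 shows that, for $s>d/2$, ordinary graph Laplacians produce a kernel of the second kind.

**Methods.** Lemmas 1 and 2 adapt the methods of Nash, De Giorgi and Moser, developed for graphs of bounded degree by Delmotte [16]. Calder, García Trillos and Lewicka [17] prove Lipschitz estimates for smooth densities and larger radii. Lemma 3 is standard in substance, and Lemma 4 is a negative Sobolev estimate of the kind used in spectral convergence. See Divol [18] for versions of both and for their history. The proof of Theorem 3 borrows dyadic sampling bounds from [19], and the separation of low and high frequencies from [20].
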